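# Optimal Memorization at Every Position in Attention-only Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, with the leading constant, how many heads a one-layer attention-only Transformer needs in order to represent every rank-$d$ table of next-token logits. With $N$ tokens, contexts of length $k\ge3$, embedding dimension $d$ and head dimension $d_h$, where $7\le d_h\le d<N$, the answer is

$$\Big(1+O\Big(\frac1{d_h}+\frac dN\Big)\Big)\frac{N^k d}{2d_h(2d-d_h)}.$$

As $d_h$ and $N/d$ grow, this is between two and four times smaller than the bound of Dana, Pydi and Chevaleyre, and it amounts to one stored real number per free parameter of the attention layer. The same Transformer is accurate at every position of arbitrarily long sequences, with no increase in width. The earlier auto-regressive construction needed a width larger than the sequence length.

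## 1 Introduction

Factual knowledge in Transformers is usually attributed to the MLPs [3], but attention can store it as well. The main theorem of Dana [1] states that a one-layer Attention-only Transformer (AoT) with $\lceil M/d\rceil$ heads can reproduce any rank-$d$ table of logits on $M$ contexts. The published version [2] allows heads of dimension $d_h\le d$ and uses about $M/d_h$ of them.

These constructions fix the attention patterns and solve for the output matrices. Can the other matrices of a head store just as much, at the same time?

They also concern a single position. To predict along a sequence of length $S$, [1] requires $d\ge S+1$, and suggests that $d\sim k^2\log S$ might suffice at the price of a further error. Does the width have to grow with the length at all?

We answer both questions. Write

$$P_0(M)=\frac{Md}{2d_h(2d-d_h)}.$$

This equals $M/(2d)$ when $d_h=d$, and is close to $M/(4d_h)$ when $d_h\ll d$. We prove the following.

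- With $(1+o(1))P_0(N^k)$ heads, an AoT represents any rank-$d$ map on all $N^k$ contexts. It is exact at the first predicted position, and arbitrarily accurate uniformly over all later ones. A similar count holds for smaller sets of contexts in which no token is too frequent (Theorem 1).
- The leading constant is optimal, even for a single position (Theorem 2).
- An arbitrary set of $M$ contexts can be memorized at every position with $M+1+\lceil d/d_h\rceil$ heads. The count $\lceil M/d\rceil$ is false without some hypothesis on the set (Proposition 2).

## 2 Related work

**Memorization in attention.** The closest results are Theorem 1 and Corollary 2 of [1], and Theorem 1 of [2], whose condition on the number $P$ of heads is $Pd_h+d\ge M$. We use their setting, and the idea of separating exponents with a transcendental number. Earlier, Mahdavi, Liao and Thrampoulidis [4] stored on the order of $P\min(k,d_h)$ examples under linear independence assumptions.

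**Capacity and parameter counts.** Madden, Fox and Thrampoulidis [5] determine the next-token capacity of Transformers with an MLP up to a constant factor. Our lower bound is a dimension count of the kind used there and by Sontag [6]; the new part is the construction that meets it. Madden and Thrampoulidis [7] turn a surjective derivative into exact interpolation by enlarging the network, and obtain a capacity of half the parameter count. We also expose a derivative by cancelling large outputs, but one extra head does the cancelling for $d$ others, and those heads still store their own data.

**Heads as rational functions.** This viewpoint gives lower bounds for parity in [8, 9]. Rajaraman, Sundaram and Tesfaye [9] also compute parity by partial fractions across heads. Our rank lemma reduces to an interpolation problem of that type.

**Long sequences.** Svete and Cotterell [10] represent $n$-gram models using hard or sparse attention, non-linear maps after the attention, and a width that grows with the vocabulary. Likhosherstov, Choromanski and Weller [11] approximate general sparse attention patterns in dimension logarithmic in $S$. We only need a sliding window. Our positional embedding uses a linear distance bias, as in ALiBi [12], and opposite exponential scalings of queries and keys, as in xPos [13].

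## 3 Attention-only Transformers

Tokens belong to $[N]=\{1,\dots,N\}$. The *context* of a sequence $t$ at a position $s\ge k$ is $w=(w_0,\dots,w_{k-1})$, where $w_\ell=t_{s-\ell}$. Thus $w_0$ is the last token and $\ell$ is the lag.

A source $\pi$ draws its first $k$ tokens from a prior, and each later token from a conditional distribution $\pi(\cdot|w)$. A model $T$ with logits $T(t)_s$ has loss

$$d^S_{KL}(\pi,T)=\frac1{S-k}\sum_{s=k}^{S-1}\mathbb E_{t\sim\pi}\,\mathrm{KL}\big(\pi(\cdot|w)\,\|\,\mathrm{softmax}\,T(t)_s\big),\qquad S\ge k+1.$$

### 3.1 Formalism

Let $x_j=e(t_j)+pos_j\in\mathbb R^d$. An AoT with $P$ heads computes

$$T(t)_s=W_U\Big(\mathrm{res}_s+\sum_{p=1}^PW^p_{OV}\sum_{j\le s}a^p_{s,j}\,x_j\Big),\qquad (a^p_{s,j})_{j\le s}=\mathrm{softmax}\big((x_s^TW^p_{QK}x_j)_{j\le s}\big).$$

The $d\times d$ matrices $W^p_{QK}$ and $W^p_{OV}$ have rank at most $d_h$, and the usual scaling is absorbed in $W_{QK}^p$. The residual term is $\mathrm{res}_s=e(t_s)$ in [1] and $\mathrm{res}_s=x_s$ in [2]. All our results hold for both choices.

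A *rank-$d$ map* is a function $f:[N]^k\to\mathbb R^N$ whose matrix has rank at most $d$. We view it as the model that outputs $f(w)$ at each position, and write $\sigma_1(f)$ for its largest singular value. Constants in $O(\cdot)$ are absolute unless stated otherwise.

### 3.2 Universal approximation

Rank-$d$ maps are the right benchmark at every length. The following is a form of Proposition 1 of [1].

**Proposition 1.** *For every Transformer $T$ of embedding dimension $d$, every $\pi$ and every $S$, some rank-$d$ map $f$ satisfies $d^S_{KL}(\pi,f)\le d^S_{KL}(\pi,T)$.*

For $X\subseteq[N]^k$, let $X_u=\{w\in X:w_0=u\}$. We call $X$ *$\theta$-spread* if, for all tokens $u$ and $a$, we have $|X_u|\le\theta|X|$ and at most $\theta|X_u|$ contexts of $X_u$ contain $a$ among $w_1,\dots,w_{k-1}$.

**Theorem 1.** *Let $k\ge2$ and $7\le d_h\le d<N$, and let $X\subseteq[N]^k$ be non-empty. For every rank-$d$ map $f$ and every $\gamma>0$, there is an AoT $T$ with embedding dimension $d$ and head dimension $d_h$ such that, for every sequence $t$ and every position $s\ge k$ with context $w$,*

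$$\|T(t)_s-f(w)\|_2\le\begin{cases}0&\text{if }w\in X\text{ and }s=k,\\ \gamma&\text{if }w\in X,\\ C(N,k,d)\,\sigma_1(f)&\text{in all cases.}\end{cases}$$

*Its number of heads $P$ can be chosen to satisfy any of the following bounds that applies.*

*(a) If $X=[N]^k$ and $k\ge3$,*

$$P\le\Big(1+O\Big(\frac1{d_h}+\frac dN\Big)\Big)P_0(N^k).$$

*For $k=2$ and $d^2\le d_hN$, the same holds with $(d^2/(d_hN))^{1/3}$ in place of $d/N$.*

*(b) If $X$ is $\theta$-spread and $\theta d\log N\le1$,*

$$P\le\Big(1+O\Big(\frac1{d_h}+\sqrt{\theta d\log N}\Big)\Big)P_0(|X|)+O(d^2N).$$

*(c) For every $X$, $P\le|X|+1+\lceil d/d_h\rceil$.*

**Corollary 1.** *Let $T$ be given by Theorem 1. Take any source $\pi$ and any $S\ge k+1$. Suppose that the context at a uniformly random position in $\{k,\dots,S-1\}$ lies in $X$ with probability at least $1-\varepsilon$. Then*

$$\big|d^S_{KL}(\pi,T)-d^S_{KL}(\pi,f)\big|\le2\varepsilon\,\sigma_1(f)\,C(N,k,d)+2\gamma\,\mathbb 1_{S>k+1}.$$

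**Remarks:** Take $S=k+1$, let $f$ be an optimal map, and let $X$ consist of the $N_\varepsilon$ most likely contexts, those needed to reach mass $1-\varepsilon$. The inequality then has the form of Theorem 1 of [1]. For larger $S$, the width, the number of heads and the constant $C$ stay the same. In case (a) we have $\varepsilon=0$, so one Transformer is within $2\gamma$ of $f$ at all lengths simultaneously.

The proof, in Appendix A, rests on the following mechanism. We color the tokens and put the heads in groups of $d+1$ with almost equal attention patterns. A group produces two terms. One is the common attention output, multiplied by the sum of the group's $W_{OV}$ matrices. The other is a derivative of that output, with coefficients given by the small differences between the $W_{QK}$ matrices.

With a fixed grouping, only one sum of $W_{OV}$ matrices per group would matter, and most parameters would be wasted. We therefore let the grouping depend on the color of the last token. The group sums can then be prescribed independently for all colors.

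## 4 Optimal Number of Heads

### 4.1 A matching lower bound

**Theorem 2.** *Let $1\le d_h\le d<N$, $X\subseteq[N]^k$ and $P<P_0(|X|-N-k-d)$. There is a rank-$d$ map $f$ with the following property. For the source $\pi$ with uniform prior on $X$ and conditionals $\mathrm{softmax}f(w)$, and for every $S\ge k+1$,*

$$\inf_Td^S_{KL}(\pi,T)>0=d^S_{KL}(\pi,f),$$

*where the infimum is over AoTs with $P$ heads.*

Call an architecture *fully expressive at every position* if it approximates each rank-$d$ map arbitrarily well, uniformly over all sequences and all positions $s\ge k$. Theorems 1(a) and 2 together give the following.

**Corollary 2.** *For $k\ge3$ and $7\le d_h\le d<N$, the least number of heads that makes an AoT fully expressive at every position is $\big(1+O(1/d_h+d/N)\big)P_0(N^k)$.*

**Remarks:** The lower bound already holds for $S=k+1$. To leading order, predicting at every position therefore costs no more heads than predicting once.

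### 4.2 Concentrated sets of contexts

**Proposition 2.** *On $X=\{1,2\}^k$, the logits of a $P$-head AoT at position $k$ form a matrix of rank at most $P(k+1)+2$.*

**Remarks:** Take $k\ge3$ and $d=d_h=2^k<N$, so that $\lceil|X|/d\rceil=1$. One head gives rank at most $k+3<2^k$. It cannot even approximate a target whose centered logits have rank $2^k$. Hence the counts stated in [1, 2] do not hold for all supports, and a bound like Theorem 1(b) needs a hypothesis on $X$. Our proofs do not use the rank lemmas of those papers.

## 5 Conclusion

When $d_h$ and $N/d$ are large, an attention layer can use almost all of its degrees of freedom for storage. It can read that memory at any position without extra width.

These are statements about real parameters. We do not bound the weights or the constant $C$, and our positional embeddings grow exponentially with the position. We leave open the leading constant at bounded precision, for bounded $d_h$, and for $d$ comparable to $N$.

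## A Proof of Universal approximation

We first show that certain attention features and their derivatives span all functions on $X$. We then realize linear combinations of these features with few heads that see exactly $k$ tokens. Finally, we implement those heads at every position of an AoT.

### A.1 Rank of the attention features

Fix $m\ge1$ and a coloring $\kappa:[N]\to[m]$. The *color* of a context is $\kappa(w_0)$. We partition $X$ into *clusters*, and give each context a *leader*, in one of two ways.

- **Plain layout.** Contexts are clustered by $w_0$. The leader is $\max(w_1,\dots,w_{k-1})$.
- **Sliced layout** ($k\ge3$). Contexts are clustered by $(w_0,\,w_1+w_2)$. The leader is $\max(w_1,w_2)$.

For a cluster $Y$, let $Y_c$ be the set of its contexts whose leader has color $c$. The *load* of $Y$ is $\max_c|Y_c|$. Let $\Lambda$ be the largest total load of the clusters of one color, and $K$ the largest number of clusters of one color.

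Let $L$ be a positive even integer and $h(a)=L^a$. Define $v(w,\ell)\in\mathbb R^{\{0,\dots,m\}}$ by

$$v_0(w,\ell)=\ell,\qquad v_c(w,\ell)=h(w_\ell)\mathbb 1_{\kappa(w_\ell)=c}\quad(c\in[m]).$$

Given $\alpha_0,\dots,\alpha_{k-1}$, a number $\nu$ and a *slope* $\lambda$, set

$$\varphi(w;\lambda)=\frac{\sum_{\ell<k}\alpha_\ell\,e^{h(w_0)(\lambda\ell+\nu w_\ell)}\,v(w,\ell)}{\sum_{\ell<k}\alpha_\ell\,e^{h(w_0)(\lambda\ell+\nu w_\ell)}}.\tag{1}$$

Our features are the coordinates of

$$F^0(w;\lambda)=\varphi(w;\lambda)-\varphi(w;0),\qquad F^1(w;\lambda)=\partial_\lambda\varphi(w;\lambda).$$

Fix a finite set $\mathcal B$, which will index the slopes. A *task* consists of a union $X'$ of clusters and sets $\mathcal K_1,\dots,\mathcal K_m\subseteq\mathcal K_0\subseteq\mathcal B\times\{0,1\}$. The set $\mathcal K_c$ lists the features allowed in coordinate $c$. The task is *feasible* if the clusters $Y\subseteq X'$ can be given disjoint sets $\mathcal B_Y\subseteq\mathcal B$ such that

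$$|\mathcal K_c\cap(\mathcal B_Y\times\{0,1\})|\ge|Y_c|\qquad\text{for all }Y\text{ and all }c\in[m].\tag{2}$$

**Lemma 1.** *Let $y_1,\dots,y_r$ be distinct reals, and let $\mathcal K\subseteq\mathcal B\times\{0,1\}$ have at least $r$ elements. For all $\xi\in\mathbb R^{\mathcal B}$ outside a proper algebraic set, the matrix with entries $(\xi_b+y_i)^{-j-1}$, indexed by $i\in[r]$ and $(b,j)\in\mathcal K$, has rank $r$.*

*Proof: Lemma 1.* The functions $G(z)=\sum_ic_i/(z+y_i)$ form an $r$-dimensional space containing no non-zero constant. The vector $(c_i)$ is in the left kernel exactly when $G^{(j)}(\xi_b)=0$ for all $(b,j)\in\mathcal K$.

Choose the $\xi_b$ one at a time, and consider the subspace satisfying the conditions imposed so far. If it is non-zero, each of the conditions $G(\xi_b)=0$ and $G'(\xi_b)=0$ is non-trivial on it for all but finitely many $\xi_b$. If it contains two independent functions, their Wronskian is a non-zero rational function, so the two conditions are independent for all but finitely many $\xi_b$. Each condition thus lowers the dimension by one until it reaches zero. Some maximal minor is therefore a non-zero rational function of $\xi$. □

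From now on $\rho=\exp(1)$, which is transcendental.

**Lemma 2** (Rank of the features)**.** *There are an even $L$ and reals $\beta$, $\nu$, $(\lambda_b)_{b\in\mathcal B}$ such that, with $\alpha_\ell=\exp(\beta\rho^\ell)$, the following holds. For every feasible task, the functions*

$$F^j_c(\,\cdot\,;\lambda_b),\qquad 0\le c\le m,\quad(b,j)\in\mathcal K_c,$$

*span $\mathbb R^{X'}$.*

*Proof: Lemma 2.* Fix a feasible task and discard the indices $b$ that belong to no $\mathcal B_Y$. Let $\mathcal B_u$ be the union of the sets $\mathcal B_Y$ over the clusters with last token $u$.

**Step 1: a rational model.** For $a_1,\dots,a_{k-1}>0$, put

$$y(w)=\sum_{\ell\ge1}a_\ell w_\ell,\qquad\psi_c(w)=\sum_{\ell\ge1}a_\ell v_c(w,\ell).$$

Let $M_u$ be the matrix with entries $\psi_c(w)/(\xi_b+y(w))^{j+1}$. Its rows are the contexts $w\in X'$ with $w_0=u$. Its columns are the triples $(c,b,j)$ with $c\in[m]$, $b\in\mathcal B_u$ and $(b,j)\in\mathcal K_c$. We claim that, for every large $L$, some $a$ and $\xi$ make all the $M_u$ well defined and of full row rank.

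In the plain layout, take $a_\ell=N^{\ell-1}$, so that $y$ is injective on each cluster. By (2), we can choose $\xi$, independently of $L$, so that the conclusion of Lemma 1 holds for every $Y_c$. Divide row $w$ by $L^{\mathrm{leader}(w)}$ and let $L\to\infty$. The factor $\psi_c(w)/L^{\mathrm{leader}(w)}$ tends to a positive number if $c$ is the leader's color, and to zero otherwise. The limit is block diagonal, with one block for each $Y_c$. Up to positive row factors, these blocks are the matrices of Lemma 1. This proves the claim.

In the sliced layout, take $a_1=1$, $a_2=1+\zeta$ and $a_\ell=\zeta N^{\ell-2}$ for $\ell\ge3$, where $\zeta>0$. Then

$$y(w)=w_1+w_2+\zeta y'(w),\qquad y'(w)=\sum_{\ell\ge2}N^{\ell-2}w_\ell,$$

and $y'$ is injective on each cluster. If $b\in\mathcal B_Y$ and $w_1+w_2=\Sigma$ on $Y$, set $\xi_b=-\Sigma+\zeta\xi_b'$. Multiply column $(c,b,j)$ by $\zeta^{j+1}$ and let $\zeta\to0$. The limit is block diagonal by clusters, with entries

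$$\frac{v_c(w,1)+v_c(w,2)}{(\xi'_b+y'(w))^{j+1}}.$$

By the preceding argument, these blocks have full row rank for suitable $\xi'$ and every large $L$. For each such $L$, a small enough $\zeta$ proves the claim.

**Step 2: the features near a complex pole.** Fix a large even $L$, with $a$ and $\xi$ from Step 1. Let

$$a_0=-\sum_{\ell\ge1}a_\ell,\qquad\Gamma=\sum_\ell\ell a_\ell=\psi_0>0,$$

and let $\omega$ be the principal complex logarithm of $-1$. For small $\eta>0$, evaluate the features at

$$\alpha_\ell=(-1)^\ell a_\ell,\qquad\nu=\eta\Gamma,\qquad\lambda_b=\frac\omega{h(u)}+\eta(\xi_b-a_0u)\quad(b\in\mathcal B_u).$$

Let $b\in\mathcal B_u$. If $w_0\ne u$, then as $\eta\to0$ the denominator of $\varphi(w;\lambda_b)$ tends to

$$\sum_{\ell\ge1}a_\ell(z^\ell-1),\qquad z=-\exp(\omega L^{w_0-u}).$$

Here $|z|=1$, and $z\ne1$ because $L^{w_0-u}$ is not an odd integer. The limit thus has negative real part, so $\varphi$ and $\partial_\lambda\varphi$ stay bounded. The same argument with $z=-1$ shows that $\varphi(w;0)$ stays bounded for every $w$.

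If $w_0=u$, the denominator is

$$\sum_\ell a_\ell\exp\big(\eta h(u)[(\xi_b-a_0u)\ell+\Gamma w_\ell]\big)=\eta h(u)\Gamma\,(\xi_b+y(w))+O(\eta^2).$$

Coordinate $c$ of the numerator tends to $\psi_c(w)+a_0h(u)\mathbb 1_{c=\kappa(u)}$. These expansions are holomorphic and locally uniform in $\xi_b$, so we may differentiate them, using $\partial_\lambda=\eta^{-1}\partial_{\xi_b}$. Altogether, for $j\in\{0,1\}$,

$$\eta h(u)\Gamma(-\eta)^jF^j_c(w;\lambda_b)\longrightarrow\begin{cases}\dfrac{\psi_c(w)+a_0h(u)\mathbb 1_{c=\kappa(u)}}{(\xi_b+y(w))^{j+1}}&\text{if }w_0=u,\\[2mm]0&\text{otherwise.}\end{cases}$$

The limit is block diagonal in $u$. In block $u$, the columns with $c=0$ have constant numerator $\Gamma$. Since $\mathcal K_{\kappa(u)}\subseteq\mathcal K_0$, subtracting multiples of these columns removes the term $a_0h(u)$. The block then contains $M_u$. Hence the feature matrix has full row rank for small $\eta$.

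**Step 3: return to real parameters.** There are finitely many feasible tasks, so one even $L$ works for all of them. For each task, Step 2 gives a maximal minor that is non-zero at some complex point $(\alpha,\nu,\lambda)$. After clearing the denominators of (1), this minor is a non-zero polynomial in $\alpha$ whose coefficients are entire functions of $(\nu,\lambda)$. The same is true of the product of these polynomials over all feasible tasks.

A non-zero entire function does not vanish at all real points. We can therefore fix real $(\nu,\lambda)$ for which the product is a non-zero polynomial in $\alpha$. Substituting $\alpha_\ell=\exp(\beta\rho^\ell)$ turns the monomial $\prod_\ell\alpha_\ell^{n_\ell}$ into $\exp(\beta\sum_\ell n_\ell\rho^\ell)$. Distinct monomials give distinct exponents, as $\rho$ is transcendental. The resulting function of $\beta$ is non-zero at some real point, and there all denominators in (1) are positive. □

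### A.2 Storing in both matrices of a head

A *local head* is a pair of matrices $(Q,V)$, with $m$ and $d$ rows respectively and with columns indexed by $\{0,\dots,m\}$. On a context $w$ of color $i$, it outputs $V\Phi_w(Q_i)$. Here $Q_i$ is row $i$ of $Q$, read as a vector, and

$$\Phi_w(z)=\frac{\sum_{\ell<k}\alpha_\ell\,e^{h(w_0)(z\cdot v(w,\ell)+\nu w_\ell)}\,v(w,\ell)}{\sum_{\ell<k}\alpha_\ell\,e^{h(w_0)(z\cdot v(w,\ell)+\nu w_\ell)}}.$$

The map $h(w_0)\Phi_w$ is the gradient of the logarithm of the denominator, so the Jacobian $\Phi'_w$ is symmetric. Writing $\mathbf e_c$ for coordinate vectors, we obtain

$$\Phi_w(\lambda\mathbf e_0)=\varphi(w;\lambda),\qquad\mathbf e_0^T\Phi_w'(\lambda\mathbf e_0)=F^1(w;\lambda)^T.\tag{3}$$

A family of local heads is *admissible* if all its matrices have rank at most $d_h-3$ and the columns $V\mathbf e_0$ sum to zero over the family.

**Lemma 3.** *Let $m=d-6$, and fix a coloring, a layout and an integer $g\ge1$. There are parameters $L,\beta,\nu$, a linear operator extending each $E:X\to\mathbb R^d$ to some $\hat E:[N]^k\to\mathbb R^d$, and an integer*

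$$P'\le\Big(1+\frac1g\Big)\Big(1+O\Big(\frac1{d_h}\Big)\Big)P_0(m^2\Lambda)+O\Big(\frac{g^2d^3K}{d_h^2}\Big)\tag{4}$$

*with the following property. For each $\tau>0$ there is an admissible family of $P'$ local heads, depending continuously on $E$, whose total output tends to $\hat E$ as $\tau\to0$, uniformly for bounded $E$.*

*Proof: Lemma 3.* Put $n=d_h-6\le m$ and $J=\lceil gd/n\rceil$.

**Step 1: free entries of a low-rank matrix.** A *cross* in a matrix is the union of $n$ rows and $n$ columns. Let $H$ be a partial permutation matrix with $n$ ones, matching these rows with these columns. A matrix $M$ supported on the cross splits linearly as $M_1+M_2$, with $M_1$ supported on the columns and $M_2$ on the rows. Then $M_1H^TH=M_1$ and $HH^TM_2=M_2$. For $z\ne0$, it follows that

$$(I+z^{-1}M_1H^T)\,zH\,(I+z^{-1}H^TM_2)=zH+M+z^{-1}M_1H^TM_2.\tag{5}$$

This matrix has rank at most $n$.

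For $q\in\{m,d\}$ and $a\in[J]$, let $I^q_a\subseteq[q]$ consist of the residues of $(a-1)n+1,\dots,an$ modulo $q$. Each element of $[q]$ lies in at least $\lfloor Jn/q\rfloor\ge g$ of these sets. To a *pattern* $\chi=(a,a')\in[J]^2$ we attach two crosses:

$$\mathcal C^V_\chi=(I^d_a\times[m])\cup([d]\times I^m_{a'}),\qquad\mathcal C^Q_\chi=(I^m_a\times[m])\cup([m]\times I^m_{a'}).$$

In either family, each entry is covered by at least $J^2-(J-g)^2=g(2J-g)$ patterns. Let $H^V_\chi$ and $H^Q_\chi$ be the corresponding partial permutation matrices, with a zero column added at index $0$.

**Step 2: the coefficients.** Put $G=2g(2J-g)$ and

$$B=\max_i\sum_{Y\text{ of color }i}\lceil\mathrm{load}(Y)/G\rceil\le\Lambda/G+K.$$

Let $\mathcal B=[J]^2\times[B]$. For each color $i\in[m]$ and output coordinate $o\in[d]$, define a task on the contexts of $X$ of color $i$. Take $\mathcal K_0=\mathcal B\times\{0,1\}$ and, for $c\in[m]$,

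$$((\chi,r),0)\in\mathcal K_c\iff(o,c)\in\mathcal C^V_\chi,\qquad((\chi,r),1)\in\mathcal K_c\iff(i,c)\in\mathcal C^Q_\chi.$$

Each value of $r$ contributes at least $G$ elements to each $\mathcal K_c$. Giving $\lceil\mathrm{load}(Y)/G\rceil$ values of $r$ to each cluster $Y$ shows that the task is feasible.

Apply Lemma 2, and fix a right inverse of the feature matrix of each task. We obtain matrices $U^0_{i,b}$ and $U^1_{i,b}$, linear in $E$, such that

$$\hat E(w):=\sum_{b\in\mathcal B}\Big(U^0_{i,b}F^0(w;\lambda_b)+U^1_{i,b}F^1(w;\lambda_b)\Big),\qquad i=\kappa(w_0),\tag{6}$$

equals $E(w)$ on $X$. For $b=(\chi,r)$ and $c\ge1$, entry $(o,c)$ of $U^0_{i,b}$ vanishes unless $(o,c)\in\mathcal C^V_\chi$. The same entry of $U^1_{i,b}$ vanishes unless $(i,c)\in\mathcal C^Q_\chi$.

We also add dummy indices $b=(\chi,B+1)$, with $\lambda_b=0$ and $U^1_{i,b}=0$.

**Step 3: groups that depend on the color.** The heads are the triples $p=(\chi,o,r)$, where $\chi\in[J]^2$, $o\in\{0,\dots,d\}$ and $r\in[B+1]$. Shifts of $r$ are taken modulo $B+1$. For each color $i$, set

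$$b_i(\chi,o,r)=\begin{cases}(\chi,r-1)&\text{if }o=i,\\(\chi,r)&\text{otherwise.}\end{cases}$$

The *group* $(i,b)$ is the set of heads $p$ with $b_i(p)=b$. For fixed $i$ the groups partition the heads, and each group contains exactly one head for each value of $o$.

Define

$$\bar V_{\chi,o,r}=\sum_{1\le r'<r}U^0_{o,(\chi,r')}\ \ (1\le o\le m),\qquad\bar V_{\chi,o,r}=0\ \ (o>m),\qquad\bar V_{\chi,0,r}=-\sum_{o\ge1}\bar V_{\chi,o,r}.$$

The sum of $\bar V_p$ over the group $(i,(\chi,r))$ is then

$$\bar V_{\chi,i,r+1}-\bar V_{\chi,i,r}=\begin{cases}U^0_{i,(\chi,r)}&\text{if }r\le B,\\-\sum_{r'\le B}U^0_{i,(\chi,r')}&\text{if }r=B+1.\end{cases}\tag{7}$$

For $p=(\chi,o,r)$, let row $i$ of $\bar Q_p$ be $\lambda_{b_i(p)}\mathbf e_0^T$. Let row $i$ of $D_p$ be row $o$ of $U^1_{i,b_i(p)}$, and take $D_p=0$ when $o=0$. Outside column $0$, the matrix $\bar V_p$ is supported on $\mathcal C^V_\chi$ and the matrix $D_p$ on $\mathcal C^Q_\chi$.

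**Step 4: the heads.** For $o\in[d]$, let $\mathbf u_o=\mathbf e_o\in\mathbb R^d$ and $\varsigma_o=1$. Let $\mathbf u_0=-\sum_{o\ge1}\mathbf u_o$ and $\varsigma_0=-d$. Both families sum to zero. Define

$$\begin{aligned}V_p&=\tau^{-2}\mathbf u_o\mathbf e_0^T+\tau^{-1}\varsigma_oH^V_\chi+\bar V_p+O(\tau),\\ Q_p&=\bar Q_p+\tau H^Q_\chi+\tau^2D_p+O(\tau^3).\end{aligned}$$

The remainders vanish in column $0$, and on columns $1,\dots,m$ they are defined by (5). For $V_p$, apply (5) to $\bar V_p$ with $z=\varsigma_o/\tau$. For $Q_p$, apply it to $D_p$ with $z=1/\tau$ and multiply by $\tau^2$. In this step, implied constants depend on the fixed parameters and on a bound for $E$.

Both matrices have rank at most $n+1\le d_h-3$, and both are polynomial in $E$. The columns $V_p\mathbf e_0$ sum to zero over $o$ for each $(\chi,r)$. The family is therefore admissible.

Fix a context $w$ of color $i$ and a group $(i,b)$ with pattern $\chi$. The vector $z_\tau=\lambda_b\mathbf e_0+\tau(H^Q_\chi)_i$ is common to the whole group. For each head $p$ of the group, Taylor's formula gives

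$$\Phi_w((Q_p)_i)=\Phi_w(z_\tau)+\tau^2\Phi'_w(\lambda_b\mathbf e_0)(D_p)_i+O(\tau^3).$$

Multiply by $V_p$ and sum over the group. The terms in $\tau^{-2}\Phi_w(z_\tau)$ and $\tau^{-1}\Phi_w(z_\tau)$ cancel exactly, since $\sum_o\mathbf u_o=0$ and $\sum_o\varsigma_o=0$. By (3), the group outputs

$$U^1_{i,b}F^1(w;\lambda_b)+\Big(\sum_{p\text{ in the group}}\bar V_p\Big)\varphi(w;\lambda_b)+O(\tau).$$

Now sum over $b$ and use (7). The dummy groups supply the terms $-\varphi(w;0)$ of $F^0$. By (6), the total is $\hat E(w)+O(\tau)$.

**Step 5: the count.** There are $P'=J^2(d+1)(B+1)$ heads. The ratio $x=g/J$ satisfies $x\le d_h/d$ and $1/x\le(1+1/g)d/n$. Hence

$$\frac{J^2}G=\frac1{2x(2-x)}\le\Big(1+\frac1g\Big)\frac{d^2}{2n(2d-d_h)},$$

and so

$$P'\le\Big(1+\frac1g\Big)\frac{d_h}n\,\frac{d(d+1)}{m^2}\,P_0(m^2\Lambda)+J^2(d+1)(K+1).$$

Since $d_h\ge7$, we have $d_hd(d+1)/(nm^2)=1+O(1/d_h)$ and $J=O(gd/d_h)$. This gives (4). □

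### A.3 Auto-regressive AoT

**Lemma 4.** *Let $m\le d-6$, $\alpha_\ell=\exp(\beta\rho^\ell)$ and $\delta>0$. For every admissible family of $P'$ local heads, there is an AoT with $P'+\lceil d/d_h\rceil$ heads whose vector before unembedding is within $\delta$ of the family's total output, for every sequence and every $s\ge k$. On any bounded set of such families, the AoT can be chosen to depend continuously on the family.*

*Proof: Lemma 4.* Let $R\ge\rho$. Choose the token and positional embeddings so that

$$x_j=\big(h(t_j)\mathbf e_{\kappa(t_j)},\ t_j,\ -j,\ \rho^j,\ \rho^{-j},\ R^j,\ R^{-j}\big)\in\mathbb R^{m+6},$$

padded with zeros to dimension $d$. The vector $\hat v_j=(-j,\ h(t_j)\mathbf e_{\kappa(t_j)})$ and the number $h(t_j)$ are linear functions of $x_j$.

To a local head $(Q,V)$ we associate the head with values $V\hat v_j$ and scores

$$h(t_s)\mathbf e_{\kappa(t_s)}^TQ\hat v_j+\nu h(t_s)t_j+\beta\rho^s\rho^{-j}-R^{1/2-k}R^sR^{-j}.\tag{8}$$

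This is a bilinear form in $(x_s,x_j)$, of rank at most $\operatorname{rank}Q+3\le d_h$.

Put $\ell=s-j$, and replace $\hat v_j$ by $\hat v_j+s\mathbf e_0$, whose coordinate $0$ is $\ell$. This adds a term independent of $j$ to the scores, so the attention weights do not change. It adds $s\sum V\mathbf e_0=0$ to the total output. After this replacement, $s$ enters only through the tokens and the range $0\le\ell<s$.

For $\ell<k$, the first three terms of (8) give the unnormalized weight of the local head. The fourth term has absolute value at most $R^{-1/2}$.

For $\ell\ge k$, the first three terms are at most $C_1\rho^\ell$, with $C_1$ independent of $t$, $s$ and $R$. The fourth is $-R^{\ell-k+1/2}\le-\sqrt R\,\rho^{\ell-k}$. The values have norm at most $C_2(1+\ell)$, with $C_2\ge1$ equally uniform. These lags therefore contribute at most

$$C_2\sum_{\ell\ge k}(1+\ell)\exp\big(-(\sqrt R\rho^{-k}-C_1)\rho^\ell\big)$$

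to the numerator and to the denominator of the head. This tends to zero as $R\to\infty$, while the denominator of the local head is bounded below. Fix $R$ so that the total error is at most $\delta/2$, uniformly in $t$ and $s\ge k$.

It remains to cancel the residual. In both conventions $\mathrm{res}_s=\Pi x_s$ for a coordinate projection $\Pi$. Add $\lceil d/d_h\rceil$ heads whose $W_{OV}$ matrices have rank at most $d_h$ and sum to $-\Pi$. Give all of them the rank-one scores $\mu R^sR^j$.

The score of $j=s$ exceeds every other score by at least $\mu R^{2s}/2$. Moreover $\|x_j-x_s\|_2\le C_3R^s$ for $j\le s$. These heads thus cancel the residual up to an error of at most

$$C_3\,sR^s\exp(-\mu R^{2s}/2).$$

For large $\mu$, this is at most $\delta/2$ for all $s\ge1$.

The same $R$ and $\mu$ work on any bounded set of families, and the weights of the AoT are then affine in the matrices $(Q,V)$. □

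### A.4 Proofs of the statements of Section 3.2

*Proof: Theorem 1.* We first count the heads in the three cases, and then prove the error bounds.

In cases (a) and (b) we use Lemmas 3 and 4 with $m=d-6\ge d/7$. The extra $\lceil d/d_h\rceil$ heads are absorbed by the last term of (4).

**Case (a).** Color the tokens by their residue modulo $m$. Each color has at most $N/m+1$ tokens.

For $k\le3$, use the plain layout. In a cluster, the number of contexts with leader $a$ is $a^{k-1}-(a-1)^{k-1}$. This is non-decreasing in $a$ and at most $2N^{k-2}$. Along a residue class, every term except the last is at most the average of the $m$ consecutive terms starting from it. Each load is therefore at most $N^{k-1}/m+2N^{k-2}$. Also $K=O(N/d)$.

For $k\ge4$, use the sliced layout. Let $p_\Sigma$ be the number of pairs $(w_1,w_2)$ with sum $\Sigma$. Their leaders are $\lceil p_\Sigma/2\rceil$ consecutive integers, and each leads at most two pairs. The corresponding cluster has load at most $(p_\Sigma/m+2)N^{k-3}$. There are fewer than $2N$ sums, so the total load for one last token is at most $N^{k-1}/m+4N^{k-2}$. Also $K=O(N^2/d)$.

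In both layouts $m^2\Lambda\le(1+O(d/N))N^k$. Since $P_0(N^k)\ge N^k/(4d_h)$, the last term of (4), divided by $P_0(N^k)$, is

$$O\Big(\frac{g^2d^3K}{d_hN^k}\Big).$$

For $k\ge3$, take $g=\lceil N/d\rceil$. This ratio is then $O(1/d_h)$, and $1/g\le d/N$, which gives the bound.

For $k=2$, the ratio is $O(g^2\Delta)$ with $\Delta=d^2/(d_hN)\le1$. Take $g=\lceil\Delta^{-1/3}\rceil$ and note that $d/N\le\Delta$.

**Case (b).** Use the plain layout, and color the tokens independently and uniformly at random. Let $\delta_0=\sqrt{\theta m\log N}\le1$.

Suppose the tokens carry weights in $[0,\theta Z]$ with total $Z>0$, and let $Z_c$ be the total weight of color $c$. By convexity of the exponential and the inequality $e^{\delta_0}-1\le\delta_0(1+\delta_0)$,

$$\mathbb E\exp\Big(\frac{\delta_0Z_c}{\theta Z}\Big)\le\exp\Big(\frac{\delta_0(1+\delta_0)}{\theta m}\Big).$$

Markov's inequality gives $Z_c\le(1+4\delta_0)Z/m$, except with probability at most $N^{-3}$.

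We apply this to every color and to each of the following choices for the weight of a token $a$:

- the number of contexts of $X_u$ with leader $a$, for each non-empty $X_u$;
- the number $|X_a|$;
- the constant $1$, which is allowed because spreadness forces $\theta\ge1/N$.

There are at most $(N+2)m<N^3$ events, so some coloring satisfies all the inequalities. For this coloring, $m^2\Lambda\le(1+4\delta_0)^2|X|$ and $K\le5N/m$. Taking $g=d_h$ in (4) gives the bound.

**Case (c).** Take $m=1$, the plain layout, $|\mathcal B|=|X|$ and $\mathcal K_0=\mathcal K_1=\mathcal B\times\{0\}$. This is a feasible task on $X$. By Lemma 2, each $E:X\to\mathbb R^d$ has an extension $\hat E=\sum_bU_bF^0(\cdot\,;\lambda_b)$, with $U_b$ linear in $E$.

This extension is the total output of the local heads $(\lambda_b\mathbf e_0^T,U_b)$ together with $(0,-\sum_bU_b)$. These $|X|+1$ heads form an admissible family, and Lemma 4 adds $\lceil d/d_h\rceil$ more.

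**The error bounds.** If $f=0$, take $W_U=0$. Otherwise, by rescaling $W_U$ and $\gamma$, we may assume $\sigma_1(f)=1$. Write $f=W_UE^*$, where $W_U$ has $d$ orthonormal columns. Then $\|E^*(w)\|_2\le1$ for all $w$. On functions $X\to\mathbb R^d$ use the norm $\max_{w\in X}\|E(w)\|_2$, and let $\delta=\min(1,\gamma/2)$.

In each of the three cases we have built a family of AoTs $T_E$, continuous in $E$ on the ball $\|E\|\le2$. The vector of $T_E$ before unembedding can be made to lie within $\delta$ of $\hat E(w)$ at every position $s\ge k$. In cases (a) and (b), this is done by first fixing $\tau$ and then applying Lemma 4.

Let $\Psi(E):X\to\mathbb R^d$ be this vector at position $k$, where the input is determined by its context. Then $\Psi$ is continuous and $\|\Psi(E)-E\|\le\delta$. The map

$$E\mapsto E^*|_X+E-\Psi(E)$$

therefore sends the closed ball of radius $\delta$ around $E^*|_X$ into itself. By Brouwer's theorem it has a fixed point $E$, which satisfies $\Psi(E)=E^*|_X$.

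Take $T=T_E$. On $X$, it is exact at position $k$ and has error at most $2\delta\le\gamma$ at all later positions. On any context its error is at most $2C_0+2$, where $C_0$ is the norm of the extension operator $E\mapsto\hat E$. This operator depends on neither $f$ nor $\gamma$. Maximizing over the three cases and the finitely many choices of $X$ and $d_h$ gives $C(N,k,d)$. □

*Proof: Corollary 1.* For a probability vector $q$, the gradient of $z\mapsto\mathrm{KL}(q\,\|\,\mathrm{softmax}\,z)$ is $\mathrm{softmax}\,z-q$, which has norm at most $2$. Apply Theorem 1 at each position and average. □

*Proof: Proposition 1.* Draw $t\sim\pi$ and a uniform position $s\in\{k,\dots,S-1\}$. Let $f(w)$ be the conditional expectation of $T(t)_s$ given the context $w$, and $f(w)=0$ if $w$ has probability zero. The values of $f$ lie in the image of $W_U$, so $f$ has rank at most $d$. The loss is convex in the logits, and Jensen's inequality concludes. □

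## B Proofs for the Optimal Number of Heads

We use two published facts. The real field with the exponential function is o-minimal [14]. In such a structure, definable sets have a dimension which extends that of semialgebraic sets, is monotone under inclusion, does not increase under definable maps, and is unchanged by taking closures [15, Chapter 4].

*Proof: Theorem 2.* The hypothesis implies $|X|>d$. Center each vector of logits by subtracting its mean. The centered logits at position $k$, on the contexts of $X$, form a point of $\mathbb R^{(N-1)\times|X|}$. This point is a definable function of:

- the token embeddings and the first $k$ positional embeddings, which give $(N+k)d$ parameters;
- the centered unembedding, which gives $(N-1)d$ parameters;
- $2P$ matrices of rank at most $d_h$, each ranging over a set of dimension $d_h(2d-d_h)$.

The closure of the set of attainable points therefore has dimension at most

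$$2Pd_h(2d-d_h)+d(2N+k-1)<d(|X|+N-1-d).$$

The right-hand side is the dimension of the set of $(N-1)\times|X|$ matrices of rank at most $d$. Some such matrix $f$ lies outside the closure. Extend it by zero to $[N]^k$.

Suppose that $d^S_{KL}(\pi,T)$ tends to zero along a sequence of AoTs. All terms of the loss are non-negative, and each $w\in X$ has positive prior probability. The predictions at position $k$ thus converge to $\mathrm{softmax}f(w)$ for every $w\in X$. These distributions have full support, so the centered logits converge to $f$ on $X$. This contradicts the choice of $f$. □

*Proof: Proposition 2.* On $X$, all the vectors $x_1,\dots,x_k$ lie in the span of $e(2)-e(1)$ and the $k$ vectors $e(1)+pos_j$. Each head therefore takes its values in a fixed subspace of dimension at most $k+1$. The residual takes at most two values, and $W_U$ cannot increase the rank. □
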